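\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Ker}{\mathcal{N}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\gl}{\lambda}
\newcommand{\gw}{\omega}
\newcommand{\gs}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[2]{\langle#1,#2\rangle}
\newcommand{\yref}{y_{\mathit{ref}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

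\begin{document}

\title[Frequency Sets for Robust Regulation]{Frequency Sets for Robust Regulation of Stable and Passive Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the sets $E\subset\R$ for which one linear time-invariant error feedback controller can robustly track and reject all harmonic signals with frequencies in $E$. The plant is a regular linear system whose transfer function is invertible on $iE$, and robustness refers to perturbations that preserve this property and strong closed-loop stability. For exponentially stable plants, regulation with bounded states, or equivalently with a classical internal model, is possible if and only if $E$ is covered by countably many Beurling--Carleson sets. If the controller state may grow, regulation is possible if and only if $E$ has Lebesgue measure zero. The second characterization also holds for passive plants that have no imaginary spectrum after negative output feedback. All of these are regulated by one passive transport equation, which has no imaginary eigenvalues. When such a plant has finitely many outputs, the best mean square convergence exponent of passive controllers is determined by the packing dimension of $E$.
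\end{abstract}

\maketitle

\section{Introduction}

This paper concerns output tracking and disturbance rejection for regular linear systems~\cite{Wei94}
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t)+B_dw(t),\qquad y(t)=C_\Lambda x(t)+Du(t)
\end{equation}
on a Hilbert space $X$. The input is produced by a controller
\begin{equation}\label{eq:contr}
\dot z(t)=A_cz(t)+B_ce(t),\qquad u(t)=C_{c\Lambda}z(t)+D_ce(t)
\end{equation}
on a Hilbert space $Z$, which is driven by the error $e=\yref-y$. In the \emph{robust output regulation problem} a set $E\subset\R$ of frequencies is given. The closed loop must be strongly stable, and $e$ must tend to zero whenever $\yref$ and $w$ are combinations of the functions $e^{i\gw t}$, $\gw\in E$, even if the plant is perturbed. We ask for which sets $E$ this can be done.

Finite sets are covered by the \emph{internal model principle} of Francis and Wonham~\cite{FraWon75} and Davison~\cite{Dav76}, which places each $i\gw$ among the eigenvalues of $A_c$. For infinite-dimensional plants see~\cite{HamPoh00,RebWei03} and the recent paper~\cite{LiZhoWei26}. Infinite discrete sets occur in repetitive control~\cite{HarYam88} and in the theory of infinite-dimensional exosystems~\cite{HamPoh10,PauPoh10,Pau17}. Immonen~\cite{Imm06} gave sufficient conditions for bounded uniformly continuous signals, in terms of closed-loop stability and regulator equations. Our starting point is the work of Paunonen~\cite{Pau19}, where a passive array of oscillators regulates a passive plant for frequency sets without finite accumulation points. Such an array can have only countably many frequencies. We know of no earlier characterization of the sets that linear feedback can handle.

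We show that there are two thresholds. The plants are either exponentially stable, or passive and without imaginary spectrum after the feedback $u=-y$. As usual, their transfer functions are assumed to be invertible on $iE$, and the perturbations must preserve this property and closed-loop stability.

The first threshold is the exact range of the internal model principle. For an exponentially stable plant, a strongly stabilizing controller with an internal model of $E$ exists if and only if $E$ is covered by countably many \emph{Beurling--Carleson sets}. The same condition is equivalent to regulation with bounded states, and to regulation with finite error energy (Theorem~\ref{thm:IM}). It admits all countable sets and the ternary Cantor set, but not all compact sets of measure zero.

The second threshold lies beyond that range. For both classes of plants the problem is solvable if and only if $E$ has Lebesgue measure zero (Corollary~\ref{cor:null}). The controller is a transport equation on a half-line,
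\[
z_t(\eta,t)=z_\eta(\eta,t)+b(\eta)e(t),\qquad \eta>0,
\]
with a scalar profile $b$ that depends only on $E$. It is itself strongly stable, so it has no imaginary eigenvalues. For harmonic signals the error, the control input and the plant state all converge to their ideal values, and only the controller state grows. For passive plants the controller is passive and uses no knowledge of the plant. It also regulates infinite superpositions of harmonics, without the controller-dependent coefficient condition of~\cite[Thm.~5.11]{Pau19} (Theorem~\ref{thm:main}). For passive plants with finitely many outputs, we finally show that the best exponent with which a passive controller makes the root mean square error decay is $\min\{1/2,1-\dim_PE\}$, where $\dim_P$ is the packing dimension (Theorem~\ref{thm:rates}).

The classical function theory behind the two thresholds is that of boundary zero sets~\cite{Fat06,Car52}. It does not settle either question. For the first, we must extract the Carleson condition from a closed loop which need not be input-output stable. For the second, infinite gain at $i\gw$ yields only Abel convergence of the error. Actual convergence means that a Fourier integral converges at \emph{every} point of $E$, for a whole family of nonlinear functions of the controller's transfer function. We obtain this from the Carleson--Hunt theorem through a nonlinear version of the iteration of Rubio de Francia~\cite{Rub84}. The closest results known to us are the interpolation and correction theorems of Vinogradov, Oberlin and Kislyakov~\cite{Vin76,Obe80,Kis95}, which control the Fourier sums of a single function.

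Section~\ref{sec:not} fixes the setting, and Section~\ref{sec:g} contains the harmonic analysis. The control problem and the necessary conditions are in Section~\ref{sec:RORP}. Controllers are constructed in Section~\ref{sec:contr} and applied to a heat equation in Section~\ref{sec:ex}. Three auxiliary lemmas are proved in Appendix~\ref{sec:app}.

\section{Notation and Definitions}\label{sec:not}

All Hilbert spaces are complex and separable. The input and output spaces are $U$ and $Y\neq\{0\}$. We write $\C_+=\{\re\gl>0\}$, $R(\gl,A)=(\gl-A)^{-1}$, $\Ker(A)$ for the kernel, $\hat f$ for the Laplace transform, and
\[
\norm{f}_{(t)}=\norm{f}_{L^2(t,t+1)}.
\]
The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided estimates up to constants.

The systems~\eqref{eq:plant} and~\eqref{eq:contr} are regular, and their transfer functions $u\mapsto y$ and $e\mapsto u$ are $P$ and $G$. Their interconnection is always required to be an admissible feedback. The closed loop is then a regular system~\cite{Wei94} on $X_e=X\times Z$, with semigroup $T_e(t)$, generator $A_e$ and error observation operator $C_e$. Its transfer function $\yref\mapsto e$ is $S=(I+PG)^{-1}$ for large $\re\gl$. If $T_e(t)$ is strongly stable, then by admissibility the contribution of the initial state to any output tends to zero in the sense of $\norm{\cdot}_{(t)}$.

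A system is \emph{passive} if $U=Y$ and $\frac{d}{dt}\norm{x}^2\le2\re\iprod{u}{y}$ holds in integrated form when $w=0$. Then $\re P\ge0$ on $\C_+$~\cite{Sta02}. We consider two classes of plants.
\begin{itemize}
\item[(S)] The semigroup $T(t)$ generated by $A$ is exponentially stable. We put $D_0=0$.
\item[(P)] The plant is passive, and the generator $A^S$ obtained with the feedback $u=-y$ satisfies $i\R\subset\rho(A^S)$. We put $D_0=I$.
\end{itemize}
In both cases $(A^S,B^S,C^S,D^S)$ denotes the plant with the new input $u_S=u+D_0y$, and $P_S$ is its transfer function. Thus $P_S=P$ in class (S). In class (P) the feedback is admissible~\cite[Lem.~A.3]{Pau19}, $P_S=(I+P)^{-1}P$ on $\C_+$, and $\norm{P_S}\le1$. In both classes $\overline{\C_+}\subset\rho(A^S)$.

A nonempty compact set $F\subset\R$ is a \emph{Beurling--Carleson set} if
\[
\int_\R\log^+\frac{1}{\dist(\xi,F)}\,d\xi<\infty .
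\]
Such sets are null, and their nonempty closed subsets have the same property. A set is \emph{$\gs$-Carleson} if countably many Beurling--Carleson sets cover it. The \emph{packing dimension} $\dim_PE$ is the infimum of those $d$ for which $E$ is covered by countably many bounded sets $F$ with $\abs{\{\xi:\dist(\xi,F)<r\}}=O(r^{1-d})$ as $r\to0$; see~\cite[Ch.~3]{Fal03}.

\section{Positive Transfer Functions with Infinite Gain on a Null Set}\label{sec:g}

\subsection{Construction of the Transfer Function}

For a scalar function $f$ on $\R$ define
\[
\Cop f(\gw)=\sup_{t\in\R}\ \sup_{0<r<R<\infty}\ \biggl|\int_{r<\abs{\xi-\gw}<R}\frac{e^{it\xi}f(\xi)}{\xi-\gw}\,d\xi\biggr| .
\]
The Carleson--Hunt theorem, in its maximally truncated form, states that $\norm{\Cop f}_{L^p}\le M_p\norm{f}_{L^p}$ for $1<p<\infty$~\cite[Sec.~6.3]{Gra14}. For the constant function, the Dirichlet integral gives $\Cop1\le4$. Given $K,m\geq1$, put
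\[
\Gamma=\{\zeta:\re\zeta\ge1,\ \abs{\im\zeta}\le K\re\zeta\},\quad
\Sigma_m=\{\zeta:\abs\zeta>m/4,\ \abs{\im\zeta}<2K\re\zeta\}.
\]

\begin{theorem}\label{thm:g}
Let $1<p\le2$ and let $\mu_0\in L^1(\R)\cap L^p(\R)$ be even and nonnegative. There are $K,M_0\ge1$ and an even function $\mu\in L^1(\R)\cap L^p(\R)$ with $\mu\ge\mu_0$ such that
\begin{equation}\label{eq:g}
g(\gl)=1+\frac1\pi\int_\R\frac{\mu(\xi)}{\gl-i\xi}\,d\xi
\end{equation}
has the following properties.
\begin{itemize}
\item[(a)] The values of $g$ on $\C_+$, and almost all of its boundary values, lie in $\Gamma$.
\item[(b)] Let $\gw\in\R$, $R>0$ and $m\ge1$ be such that $\abs{g(i\xi)}\ge m$ for almost all $\abs{\xi-\gw}<R$. If $F$ is a Hilbert space valued analytic function on $\Sigma_m$ with $\norm{F(\zeta)}\le\abs\zeta^{-1/2}$, then
\[
\biggl\|\int_{r<\abs{\xi-\gw}<R}\frac{e^{it\xi}F(g(i\xi))}{\xi-\gw}\,d\xi\biggr\|\le M_0m^{-1/2},\qquad t\in\R,\ 0<r<R .
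\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix a smooth radial function $\chi:\C\to[0,1]$ which equals $1$ for $1/2\le\abs\zeta\le2$ and is supported in $1/3<\abs\zeta<3$. For $k\ge0$ and $n\in\Z^2$ write $\langle n\rangle=1+\abs n$, $n\cdot\zeta=n_1\re\zeta+n_2\im\zeta$, and
\[
\Phi_{k,n}(\zeta)=2^k\chi(2^{-k}\zeta)\exp(i2^{-k}n\cdot\zeta).
\]
The Lipschitz constant of $\Phi_{k,n}$ is $O(\langle n\rangle)$ uniformly in $k$, and at each point these functions are nonzero for at most four values of $k$. Since $\sum_n\langle n\rangle^{-2p}<\infty$, we have
\begin{equation}\label{eq:Lip}
\sum_{k,n}\langle n\rangle^{-3p}\abs{\Phi_{k,n}(\zeta)-\Phi_{k,n}(\zeta')}^p\lesssim\abs{\zeta-\zeta'}^p .
\end{equation}

For real $\mu\in L^p$ the boundary function of~\eqref{eq:g} is $g_\mu=1+\mu-iH\mu$, where $H$ is the Hilbert transform. Define
\[
\mathcal M\mu=\abs{H\mu}+\Bigl(\sum_{k,n}\langle n\rangle^{-3p}\bigl(\Cop[\Phi_{k,n}(g_\mu)-\Phi_{k,n}(1)]\bigr)^p\Bigr)^{1/p}.
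\]
Then $\mathcal M0=0$. By the sublinearity of $\Cop$, the boundedness of $\Cop$ and $H$ on $L^p$, and~\eqref{eq:Lip}, there is $K\ge1$ such that
\[
\norm{\mathcal M\mu-\mathcal M\mu'}_{L^p}\le\tfrac K2\norm{\mu-\mu'}_{L^p}.
\]
The map $\mathcal M$ preserves evenness, since for even $\mu$ a reflection of $\xi$ only exchanges the terms $(n_1,n_2)$ and $(n_1,-n_2)$. The contraction principle therefore gives an even $\mu\in L^p$ with
\begin{equation}\label{eq:fix}
\mu=\mu_0+K^{-1}(\mathcal M\mu-1)_+ .
\end{equation}
We have $\mu\ge\mu_0$, and $\mu\in L^1$ because $(\mathcal M\mu-1)_+\le(\mathcal M\mu)^p$. Moreover,
\begin{equation}\label{eq:self}
\mathcal M\mu\le1+K\mu\le K\re g_\mu\qquad\text{almost everywhere.}
\end{equation}
In particular $g_\mu\in\Gamma$ almost everywhere. As $g$ is the Poisson integral of $g_\mu$ and $\Gamma$ is closed and convex, (a) follows.

Where $\Phi_{k,n}(g_\mu)\ne0$ we have $\re g_\mu\le3\cdot2^k$. By~\eqref{eq:self}, the inequality $\Cop[\Phi_{k,n}(g_\mu)]\le(3K+4)\langle n\rangle^32^k$ holds almost everywhere on this set. Lemma~\ref{lem:max} now gives
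\begin{equation}\label{eq:every}
\Cop[\Phi_{k,n}(g_\mu)](\gw)\le(3K+8)\langle n\rangle^32^k\qquad\text{for \emph{every} }\gw\in\R .
\end{equation}

To prove (b), choose a smooth $\psi$ with compact support in $\Sigma_1\cap\{1/2<\abs\zeta<2\}$ such that $\sum_{k\ge0}\psi(2^{-k}\zeta)=1$ on $\Gamma$. Only indices with $2^{k+1}>m$ contribute where $\abs\zeta\ge m$. For these, $F_k(\zeta)=\psi(\zeta)F(2^k\zeta)$ is well defined, and Cauchy's estimates give $\norm{F_k}_{C^6}\lesssim2^{-k/2}$. Expanding $F_k$ in a Fourier series on $[-\pi,\pi]^2$ and using $F_k=\chi F_k$, we obtain
\[
F_k(2^{-k}\zeta)=2^{-k}\sum_nc_{k,n}\Phi_{k,n}(\zeta),\qquad\norm{c_{k,n}}\lesssim2^{-k/2}\langle n\rangle^{-6}.
\]
By~\eqref{eq:every}, the integral in (b) is bounded by a constant times
\[
\sum_{2^{k+1}>m}2^{-k/2}\sum_n\langle n\rangle^{-3}\lesssim m^{-1/2}.\qedhere
\]
\end{proof}

Given a null set $E$, we apply the theorem to a function $\mu_0$ satisfying
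\begin{equation}\label{eq:mu0}
\mu_0(\xi)\ge(1+\xi^2)^{-1},\qquad\lim_{\xi\to\gw}\mu_0(\xi)=\infty\quad\text{for all }\gw\in E.
\end{equation}
One choice is $\mu_0=(1+\xi^2)^{-1}+\sum_j1_{O_j}$, with symmetric open sets $O_j\supset E$ of measure at most $4^{-j}$. Since $\re g-1$ is the Poisson integral of $\mu$, we have $\re g(\gl)\to\infty$ as $\gl\to i\gw\in iE$. The lower bound in~\eqref{eq:mu0} provides an outer function with modulus $\sqrt{2\mu}$. As $\mu$ is even and integrable, there is thus a real $b\in L^2(0,\infty)$ with
\begin{equation}\label{eq:b}
\abs{\hat b(i\xi)}^2=2\mu(\xi)\qquad\text{almost everywhere.}
\end{equation}

\subsection{Responses to Harmonic Inputs}

The next lemma is a version of Riemann's localization principle. It shows that the transfer function of a strongly stable system only has to be understood near the input frequency. We keep $E$ and $g$ as above.

\begin{lemma}\label{lem:loc}
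Consider a regular system with a strongly stable semigroup and transfer function $W$. Let $\norm v\le1$ and $f=W(\cdot)v$, and let $y_\gw$ be the output for the input $e^{i\gw t}v$ and zero initial state. Assume that the following hold for some $0<\delta\le1$, $a,m\ge1$ and $\ell\ge2$.
\begin{itemize}
\item[(1)] $\norm{f(\gl)}\le a$ if $0<\re\gl<\delta$ and $\abs{\im\gl-\gw}<\delta$.
\item[(2)] There is an analytic $F$ on $\Sigma_m$ with $\norm{F(\zeta)}\le a\abs\zeta^{-1/2}$ such that, for almost all $\abs{\xi-\gw}<\delta$,
\[
\abs{g(i\xi)}\ge m,\qquad\norm{f(i\xi)-F(g(i\xi))}\le a\ell\abs{\xi-\gw}.
\]
\end{itemize}
Then $\sup_{t\ge0}\norm{y_\gw}_{(t)}\le Ma\log\ell$, where $M$ depends only on the system, $g$ and $\delta$. If $\gw\in E$, then $\norm{y_\gw}_{(t)}\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Extend $y_\gw$ by zero to $t<0$. Let $\phi_0$ be a Schwartz function whose Fourier transform $\beta$ has values in $[0,1]$, equals $1$ on $[-\delta/4,\delta/4]$, and vanishes outside $[-\delta/2,\delta/2]$. With $\phi(\tau)=e^{i\gw\tau}\phi_0(\tau)$ we have
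\[
y_\gw-\phi*y_\gw=\int_\R\phi_0(\tau)\bigl[y_\gw-e^{i\gw\tau}y_\gw(\cdot-\tau)\bigr]d\tau .
\]
The bracket is the response to an input of norm at most one supported on an interval of length $\abs\tau$. By admissibility and strong stability, its $\norm{\cdot}_{(t)}$-norm is $O(1+\abs\tau)$ uniformly in $t$ and $\gw$, and tends to zero as $t\to\infty$. Hence $\norm{y_\gw-\phi*y_\gw}_{(t)}$ is uniformly bounded and tends to zero.

For the remaining part, Fourier inversion gives
\[
(\phi*y_\gw)(t)=\lim_{\gs\to0+}\frac1{2\pi}\int_\R\beta(\xi-\gw)\frac{f(\gs+i\xi)}{\gs+i(\xi-\gw)}e^{it\xi}d\xi .
\]
Let $\gs<r<\delta/4$. On $\abs{\xi-\gw}<r$ the integrand is analytic in $i\xi$, so this segment can be replaced with the right semicircle of radius $r$ about $i\gw$. Its contribution is at most $\frac12e^{rt}\sup\{\norm{f(\gl)}:\gl\in\C_+,\ \abs{\gl-i\gw}\le2r\}$. Letting $\gs\to0$ and then $r\to0$, we find
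\[
\norm{(\phi*y_\gw)(t)}\le\limsup_{\gl\to i\gw}\norm{f(\gl)}+\limsup_{r\to0}\biggl\|\int_{\abs{\xi-\gw}>r}\beta(\xi-\gw)\frac{e^{it\xi}f(i\xi)}{\xi-\gw}d\xi\biggr\| .
\]
Split the integral at $\abs{\xi-\gw}=R\le\delta/4$. The outer part is at most $2a\log(\delta/2R)$, and it tends to zero as $t\to\infty$ by the Riemann--Lebesgue lemma. By (2) and Theorem~\ref{thm:g}(b), the inner part is at most
\[
M_0a\,m(R)^{-1/2}+2a\ell R,
\]
where $m(R)\geq m$ is the essential infimum of $\abs{g(i\xi)}$ on $\abs{\xi-\gw}<R$. The choice $R=\delta/4\ell$ proves the uniform bound.

If $\gw\in E$, then $m(R)\to\infty$ as $R\to0$. By (2) the boundary values of $f$ tend essentially to zero at $i\gw$. Since $f$ is bounded on the rectangle in (1), its Poisson representation there shows that $f(\gl)\to0$ as $\gl\to i\gw$. Letting $t\to\infty$ and then $R\to0$ completes the proof.
\end{proof}

\section{The Robust Output Regulation Problem}\label{sec:RORP}

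Let $\emptyset\neq E\subset\R$. By \emph{harmonic signals} we mean finite sums
\begin{equation}\label{eq:sig}
\yref(t)=\sum_ky_ke^{i\gw_kt},\qquad w(t)=\sum_kw_ke^{i\gw_kt},\qquad\gw_k\in E .
\end{equation}
The following nonresonance condition corresponds to~\cite[Ass.~4.1]{Pau19}.

\begin{assumption}\label{ass}
The feedback $u=-D_0y$ is admissible, and for every $\gw\in E$ we have $i\gw\in\rho(A^S)$ and $P_S(i\gw)$ is boundedly invertible.
\end{assumption}

Under this assumption one can solve for the input separately at each frequency. Hence for any signals~\eqref{eq:sig} the plant has an \emph{ideal trajectory} $(x^*,u^*)$, a finite sum with the same frequencies, whose output under the disturbance $w$ is exactly $\yref$.

\medskip\noindent\textbf{The Robust Output Regulation Problem.} {\it Find a controller~\eqref{eq:contr} with the following properties.
\begin{itemize}
\item[(a)] $T_e(t)$ is strongly stable.
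\item[(b)] $\norm e_{(t)}\to0$ as $t\to\infty$ for all signals~\eqref{eq:sig} and all initial states.
\item[(c)] Property \textup{(b)} persists if the plant is replaced with any regular system which satisfies Assumption~\textup{\ref{ass}} and for which the closed loop is regular and strongly stable.
\end{itemize}}
\medskip

Nonresonance is required of the perturbed plant also in~\cite[Thm.~5.11]{Pau19}. We do not claim that strong stability survives every small perturbation.

For the necessary conditions fix $y_0\ne0$, and let $e_\gw$ be the error for $\yref=e^{i\gw t}y_0$, $w=0$ and zero initial state. Since $S(\gl)$ is invertible for large $\re\gl$, there is $y_1\in Y$ such that
\begin{equation}\label{eq:f}
f(\gl):=\iprod{S(\gl)y_0}{y_1}=(\gl-i\gw)\iprod{\hat e_\gw(\gl)}{y_1}
\end{equation}
does not vanish identically. The function $f$ is independent of $\gw$.

\begin{theorem}\label{thm:necnull}
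If $\int_t^{t+1}\norm{e_\gw(s)}ds\to0$ for every $\gw\in E$, then $E$ is null.
\end{theorem}

\begin{proof}
Formula~\eqref{eq:f} extends $f$ analytically to $\C_+$. For $\gw\in E$ we have $\norm{\hat e_\gw(\gl)}=o(1/\re\gl)$ as $\re\gl\to0$, so $f$ has nontangential limit zero at $i\gw$. By the Luzin--Privalov theorem~\cite[Ch.~III]{Koo98}, a nonzero analytic function can have nontangential limit zero only on a null set.
\end{proof}

We say that the controller \emph{contains an internal model of $E$} if
\begin{equation}\label{eq:IM}
C_c\,\Ker(i\gw-A_c)=U\qquad\text{for all }\gw\in E .
\end{equation}
If $T_e(t)$ is strongly stable, then $C_c$ is injective on these kernels. For $\dim U=\dim Y<\infty$, condition~\eqref{eq:IM} is therefore the classical requirement $\dim\Ker(i\gw-A_c)\ge\dim Y$. The next lemma is a variant of the usual internal model principle, compare~\cite[Thms.~12, 13]{Pau17}. The usual statements assume that a Sylvester equation is solvable, and this makes the states bounded.

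\begin{lemma}\label{lem:IMP}
Let the plant be of class \textup{(S)}, let Assumption~\textup{\ref{ass}} hold, and let $T_e(t)$ be strongly stable. Then~\eqref{eq:IM} holds if and only if the controller solves the robust output regulation problem and all closed-loop trajectories are bounded for the signals~\eqref{eq:sig}.
\end{lemma}

\begin{proof}
If~\eqref{eq:IM} holds, the controller has a bounded trajectory $z^*$ with $e=0$ and output $u^*$. Then $(x^*,z^*)$ is a closed-loop trajectory with zero error, and any other trajectory differs from it by an orbit of $T_e(t)$. The same argument applies to the perturbed plants in (c).

Conversely, take $\gw\in E$ and the trajectory that defines $e_\gw$, with $y_0\neq 0$ arbitrary. Choose $\gl_n=\gs_n+i\gw$ with $\gs_n\to0+$ so that the bounded sequence $z_n=\gs_n\hat z(\gl_n)$ converges weakly to some $z_\gw$. We have $e_n=\gs_n\hat e_\gw(\gl_n)\to0$ and
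\[
u_n=\gs_n\hat u(\gl_n)=P(\gl_n)^{-1}(y_0-e_n)\to P(i\gw)^{-1}y_0 .
\]
For a large $\gl_0>0$ and $R_0=R(\gl_0,A_c)$, the controller equations give
\[
z_n=(\gl_0-\gl_n)R_0z_n+R_0B_ce_n,\qquad u_n=(\gl_0-\gl_n)C_cR_0z_n+G(\gl_0)e_n .
\]
In the limit, $A_cz_\gw=i\gw z_\gw$ and $C_cz_\gw=P(i\gw)^{-1}y_0$.
\end{proof}

\begin{theorem}\label{thm:neccar}
Let the plant be of class \textup{(S)}, let Assumption~\textup{\ref{ass}} hold, and let $T_e(t)$ be strongly stable. Assume either that~\eqref{eq:IM} holds, or that for each $\gw\in E$ there is $\theta<1$ with $\int_0^T\norm{e_\gw}^2dt=O(T^\theta)$. Then $E$ is $\gs$-Carleson.
\end{theorem}

\begin{proof}
The function $f$ in~\eqref{eq:f} is bounded on each half-plane $\re\gl\ge\gs>0$. We write $E=\bigcup_nE_n$ and apply Lemma~\ref{lem:car} to $f$ and each nonempty $F=\overline{E_n}$.

Under the second assumption, let $E_n$ consist of those $\gw\in E\cap[-n,n]$ for which $\int_0^T\norm{e_\gw}^2dt\le n(1+T)^{1-1/n}$ for all $T$. For such $\gw$ and $\gs=\re\gl$,
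\begin{equation}\label{eq:CS}
\norm{\hat e_\gw(\gl)}^2\le\gs^{-1}\int_0^\infty e^{-\gs t}\norm{e_\gw(t)}^2dt\lesssim\gs^{-1}(1+\gs^{-1})^{1-1/n}.
\end{equation}
By~\eqref{eq:f}, Lemma~\ref{lem:car} applies with $\vartheta=2-1/n$.

Now assume~\eqref{eq:IM}. For $\yref=e^{i\gw t}y_0$ there is a closed-loop trajectory $e^{i\gw t}\Pi_\gw$ with zero error, so $\hat e_\gw(\gl)=-C_eR(\gl,A_e)\Pi_\gw$. Put
\[
E_n=\{\gw\in E:\abs\gw\le n,\ \norm{\Pi_\gw}\le n\},\qquad k(\gl)=(C_eR(\gl,A_e))^*y_1 .
\]
Then $\abs{f(\gl)}\le n\dist(\gl,iE_n)\norm{k(\gl)}$. The resolvent identity reads
\[
k(\gl)=k(\gl')+\overline{(\gl'-\gl)}R(\gl,A_e)^*k(\gl').
\]
Since $T_e(t)$ is bounded, this gives $\norm{k(\gs+i\xi)}\lesssim\norm{k(2^{-j}+i\xi)}$ for $\gs\ge2^{-j}$. Taking instead $\gl'=1$ and using Plancherel's theorem for the orbit $T_e(t)^*k(1)$, we get
\[
\int_\R\norm{k(2^{-j}+i\xi)}^2\frac{d\xi}{1+\xi^2}\lesssim2^j,\qquad j\ge0 .
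\]
Thus Lemma~\ref{lem:car} applies with $\vartheta=1$.
\end{proof}

\section{Controllers for Robust Output Regulation}\label{sec:contr}

\subsection{A Robust Controller for Null Sets of Frequencies}

Let $E$ be null, and let $\mu$, $g$ and $b$ be as in Theorem~\ref{thm:g},~\eqref{eq:mu0} and~\eqref{eq:b}.

\begin{definition}\label{def:contr}
Let $Z=L^2(0,\infty;Y)$, let $A_cz=z'$ on $H^1(0,\infty;Y)$ generate the left shift $T_c(t)$, and let $B_cy=b(\cdot)y$ and $D_c=D_0$.
\begin{itemize}
\item For a plant of class (P), choose $C_c=B_c^*$.
\item For a plant of class (S), choose $C_c=\eps L^*$ with $\eps>0$. Here $L\in\Lin(U,Z)$ maps $v$ to the output of the plant for the input $b(\cdot)v$, with zero initial state and $w=0$.
\end{itemize}
\end{definition}

The first controller is passive and is the same for all plants with output space $Y$. The second is an analogue of the low-gain regulators of~\cite{Dav76,HamPoh00,RebWei03}. In the next theorem we use the weight
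\[
\kappa(\gw)=\log\bigl(2+\norm{R(i\gw,A^S)}\bigr),
\]
which is bounded if $A^S$ generates an exponentially stable semigroup.

\begin{theorem}\label{thm:main}
Let $E$ be null. Let the plant be of class \textup{(P)}, or of class \textup{(S)} with $\eps$ sufficiently small. The controller in Definition~\textup{\ref{def:contr}} has the following properties.
\begin{itemize}
\item[(a)] $T_e(t)$ is strongly stable.
\item[(b)] Let $\yref$ and $w$ be locally square integrable. Assume that under the disturbance $w$ the plant has a trajectory with output $\yref$ and input
\begin{equation}\label{eq:ustar}
u^*(t)=\int_\R e^{i\gw t}v(\gw)\,d\nu(\gw),\qquad\int_\R\kappa(\gw)\norm{v(\gw)}\,d\nu(\gw)<\infty,
\end{equation}
where $\nu$ is a finite positive measure whose singular part is concentrated on $E$. Then $\norm e_{(t)}\to0$ for all initial states.
\item[(c)] If Assumption~\textup{\ref{ass}} holds, the controller solves the robust output regulation problem. For the signals~\eqref{eq:sig} we also have $\norm{u-u^*}_{(t)}\to0$ and $\norm{x(t)-x^*(t)}\to0$.
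\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: transfer functions.} Put $G_0=G-D_c$ and $W=(I+P_SG_0)^{-1}P_S$. We claim that $(I+P_SG_0)^{-1}$ and $W$ are bounded on $\C_+$. We also claim that $W(i\xi)=F_\xi(g(i\xi))$ almost everywhere, where the $F_\xi$ are analytic on $\Sigma_1$ and satisfy, uniformly in $\xi$, $\gw$ and $\zeta$,
\begin{equation}\label{eq:F}
\norm{F_\xi(\zeta)}\lesssim\abs\zeta^{-1/2},\qquad\norm{F_\xi(\zeta)-F_\gw(\zeta)}\lesssim e^{2\kappa(\gw)}\abs{\xi-\gw}.
\end{equation}

In class (P), Plancherel's theorem and~\eqref{eq:b} give $B_c^*T_c(t)B_c=\frac1\pi\int e^{it\xi}\mu(\xi)d\xi\,I$, so $G=gI$. For $\gl\in\C_+$ and $\zeta\in\Sigma_1$ we have $\re(\zeta^{-1}+P(\gl))\ge\re\zeta/\abs\zeta^2$. Hence $\norm{(I+\zeta P)^{-1}}\le2K+1$ and $\norm{(I+\zeta P)^{-1}P}\le(2K+2)/\abs\zeta$. Since $I+(\zeta-1)P_S=(I+P)^{-1}(I+\zeta P)$, it follows that
\begin{equation}\label{eq:Pbounds}
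\norm{(I+(\zeta-1)P_S)^{-1}}\lesssim1,\qquad\norm{(I+(\zeta-1)P_S)^{-1}P_S}\lesssim\abs\zeta^{-1}.
\end{equation}
These bounds extend to $\gl\in i\R$ by continuity. Let $F_\xi(\zeta)$ be the second operator in~\eqref{eq:Pbounds} at $\gl=i\xi$. Then
\[
F_\xi(\zeta)-F_\gw(\zeta)=(I+(\zeta-1)P_S(i\xi))^{-1}\bigl(P_S(i\xi)-P_S(i\gw)\bigr)(I+(\zeta-1)P_S(i\gw))^{-1}.
\]
If $\abs{\xi-\gw}\le e^{-\kappa(\gw)}/2$, then $\norm{R(i\xi,A^S)}\le2e^{\kappa(\gw)}$. Admissibility and the resolvent identity then give
\[
\norm{P_S(i\xi)-P_S(i\gw)}=\abs{\xi-\gw}\norm{C^SR(i\xi,A^S)R(i\gw,A^S)B^S}\lesssim e^{2\kappa(\gw)}\abs{\xi-\gw}.
\]
For other $\xi$ this estimate follows from $\norm{P_S}\le1$. This proves the claims in class (P).

In class (S), $P$ and $P'$ are bounded on a half-plane $\re\gl>-\alpha$ with $\alpha>0$. Plancherel's theorem now gives
\[
G(\gl)=\frac\eps\pi\int_\R\frac{P(i\xi)^*\mu(\xi)}{\gl-i\xi}d\xi .
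\]
Write $P(\gl)=P(i\xi)+(P(\gl)-P(i\xi))$ under the integral sign. This shows that $P(\gl)G(\gl)$ is the sum of an operator with nonnegative real part and one of norm at most $\eps\norm{P'}_\infty\norm P_\infty\norm\mu_{L^1}$. So $\norm{(I+PG)^{-1}}\le2$ on $\C_+$ for small $\eps$. With $P^\sim(\gl)=P(-\bar\gl)^*$ we also have
\begin{equation}\label{eq:GS}
G=\eps(gP^\sim+N),\qquad N(\gl)=\frac1\pi\int_\R\frac{P^\sim(i\xi)-P^\sim(\gl)}{\gl-i\xi}\mu(\xi)d\xi-P^\sim(\gl),
\end{equation}
for $0<\re\gl<\alpha$. The function $N$ is bounded and analytic on $\abs{\re\gl}<\alpha$. Put $P_\xi=P(i\xi)$ and $V_\xi(\zeta)=(I+\eps\zeta P_\xi P_\xi^*)^{-1}P_\xi$. The spectral theorem gives $\norm{V_\xi(\zeta)}\le\min\{\norm P_\infty,\abs{\eps\zeta}^{-1/2}\}$ for $\re\zeta>0$, and a direct computation gives
\[
V_\xi-V_\gw=(I+\eps\zeta P_\xi P_\xi^*)^{-1}(P_\xi-P_\gw)(I+\eps\zeta P_\gw^*P_\gw)^{-1}-\eps\zeta V_\xi(P_\xi-P_\gw)^*V_\gw .
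\]
Thus $\norm{V_\xi-V_\gw}\le2\norm{P_\xi-P_\gw}$. If $\eps\norm P_\infty\norm N_\infty\le1/2$, then $F_\xi=(I+\eps V_\xi N(i\xi))^{-1}V_\xi$ has the required properties.

\emph{Step 2: stability.} Let $\yref=0$ and $w=0$. In class (P) the closed loop is regular~\cite[Lem.~4.2]{Pau19}, and adding the two energy inequalities gives
\begin{equation}\label{eq:diss}
\norm{x_e(t)}^2+2\int_0^t\norm{e(s)}^2ds\le\norm{x_e(0)}^2 .
\end{equation}

In class (S) we prove that $T_e(t)$ is bounded with a forwarding transformation~\cite{MazPra96}. Let $\Psi x=C_\Lambda T(\cdot)x\in L^1(0,\infty;Y)$ and $\Theta x=b*\Psi x$, so that $\Theta\in\Lin(X,Z)$. If the input of the plant is switched off at time $t$, its output equals $y$ on $[0,t]$ and a translate of $\Psi x(t)$ afterwards. This output is also the sum of $\Psi x(0)$ and the response to $u1_{[0,t]}$. Convolving both expressions with $b$ and applying $T_c(t)$ yields
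\[
\int_0^tT_c(t-s)B_cy(s)ds+\Theta x(t)=T_c(t)\Theta x(0)+\int_0^tT_c(t-s)Lu(s)ds .
\]
Hence $\tilde z=z-\Theta x$ is a mild solution of $\dot{\tilde z}=A_c\tilde z-Lu$, and $L^*\tilde z=\eps^{-1}u-L^*\Theta x$. Exponential stability gives $\norm{x(t)}+\norm x_{L^2(0,t)}\lesssim\norm{x(0)}+\norm u_{L^2(0,t)}$. Since $A_c$ is dissipative,
\[
\norm{\tilde z(t)}^2+\tfrac2\eps\norm u_{L^2(0,t)}^2\le\norm{\tilde z(0)}^2+M\norm u_{L^2(0,t)}\bigl(\norm{x(0)}+\norm u_{L^2(0,t)}\bigr),
\]
with $M$ independent of $t$ and $\eps$. For $\eps<1/M$ this shows that $T_e(t)$ is bounded.

In both classes, take an initial state $(x_0,z_0)$ with $z_0$ compactly supported. Such states are dense, and $R(\gl,A_c)z_0$ is bounded on $\C_+$. On $\C_+$ we have
\begin{gather*}
\hat e=-(I+P_SG_0)^{-1}\bigl(C^SR(\gl,A^S)x_0+P_SC_cR(\gl,A_c)z_0\bigr),\\
\hat z=R(\gl,A_c)(z_0+B_c\hat e),\qquad\hat x=R(\gl,A^S)(x_0+B^SC_c\hat z).
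\end{gather*}
By Step 1, $\hat e$ is bounded on bounded subsets of $\C_+$. On such sets we therefore have $\norm{\hat x}+\norm{\hat z}\lesssim1+\norm{R(\gl,A_c)b}$, where $A_c$ now acts on scalar functions. Moreover,
\[
\gs\int_\R\norm{R(\gs+i\xi,A_c)b}^2d\xi=2\pi\gs\int_0^\infty e^{-2\gs t}\norm{T_c(t)b}^2dt\to0\qquad\text{as }\gs\to0 .
\]
Lemma~\ref{lem:stab} now proves (a).

\emph{Step 3: convergence.} Let $x^*$ be the state of the trajectory in (b). Then $(x-x^*,z)$ is a trajectory of the closed loop with $\yref=0$ and $w=0$, in which $u^*$ is subtracted from the plant input. The error is unchanged, and the transfer function from $u^*$ to $e$ is $W$. By (a) we may assume that the initial state of this system is zero.

Apply Lemma~\ref{lem:loc} with $\delta=m=1$, $\ell=e^{2\kappa(\gw)}$ and $F=F_\gw(\cdot)v$. By Step 1 the constant $a$ does not depend on $\gw$. The response to $e^{i\gw t}v(\gw)$ therefore has $\norm\cdot_{(t)}$-norm $\lesssim\kappa(\gw)\norm{v(\gw)}$ for all $t$ and $\gw$, and this norm tends to zero if $\gw\in E$. Dominated convergence settles the singular part of $\nu$.

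Write the absolutely continuous part of $v\,d\nu$ as $\varphi\,d\gw$. If $\varphi\in L^2$, then the input is square integrable, and so is the response because $W$ is bounded. A general $\varphi$ is a limit of such functions in $L^1(\kappa\,d\gw)$, and the uniform bound completes the proof of (b).

\emph{Step 4: robustness.} Let $P_S$, $A^S$ and $B^S$ now refer to any plant allowed in part (c) of the problem, possibly the nominal one. Subtract its ideal trajectory as in Step 3. By linearity we may assume that $u^*=e^{i\gw t}v$ with $\gw\in E$.

Near $i\gw$ we have $G_0=gJ+N_1$, where $J$ and $N_1$ are analytic at $i\gw$ and $J(i\gw)$ is invertible. Indeed, $J=I$ in class (P), and $J=\eps P^\sim$ with the nominal $P$ in class (S), by~\eqref{eq:GS}. Since $J(i\gw)P_S(i\gw)$ is invertible,
\[
\Xi(\gl,\zeta)=\bigl(I+(\zeta J(\gl)+N_1(\gl))P_S(\gl)\bigr)^{-1}
\]
is jointly analytic and $O(1/\abs\zeta)$ for $\gl$ near $i\gw$ and $\abs\zeta$ large. By Cauchy's estimates it is Lipschitz in $\gl$ on a smaller disc, uniformly in $\zeta$. Recall that $g(\gl)\to\infty$ as $\gl\to i\gw$.

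Take $u_S=u-u^*-D_0e$, $e$ and $x-x^*$ as outputs. For $\gl\in\C_+$ near $i\gw$, the exponential trajectories of the closed loop show that the transfer functions from $u^*$ to these outputs are
\[
-\Xi(\gl,g(\gl)),\qquad P_S(\gl)\Xi(\gl,g(\gl)),\qquad-R(\gl,A^S)B^S\Xi(\gl,g(\gl)).
\]
Lemma~\ref{lem:loc} applies with a large $m$ and a small $\delta$. Hence all three outputs tend to zero in the sense of $\norm\cdot_{(t)}$. Finally, admissibility gives $\norm{(x-x^*)(t+1)}\lesssim\norm{x-x^*}_{(t)}+\norm{u_S}_{(t)}\to0$.
\end{proof}

Theorems~\ref{thm:necnull} and~\ref{thm:main} give our first characterization.

\begin{corollary}\label{cor:null}
For a plant of class \textup{(S)} or \textup{(P)} satisfying Assumption~\textup{\ref{ass}}, the robust output regulation problem is solvable if and only if $E$ has Lebesgue measure zero.
\end{corollary}

\begin{remark}
Part (b) of Theorem~\ref{thm:main} makes no assumption on transmission zeros. When $\kappa$ is bounded, it covers exosystems with an arbitrary skew-adjoint generator, provided that a Hilbert--Schmidt feedforward gain $K_{\mathit{ext}}$ gives zero error from a suitable plant state. Indeed, let $\mathcal E$ be the spectral measure and $v_0$ the initial state of the exosystem. The measure $K_{\mathit{ext}}\mathcal E(\cdot)v_0$ has finite variation by the Cauchy--Schwarz inequality, and we can take for $E$ a null set carrying the singular part of $\mathcal E$.
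\end{remark}

\begin{remark}
Absolute integrability in~\eqref{eq:ustar} cannot be replaced with almost periodicity. No linear closed loop tracks $\varphi(t,\sqrt2t)y_0$ for every continuous $\varphi$ on the torus $(\R/2\pi\Z)^2$. To see this, let $k=\iprod{e}{y_1}$ be the response to $1_{[0,1]}y_0$. Then
\[
\int_{t-1}^t\iprod{e(s)}{y_1}ds=\int_0^tk(t-s)\varphi(s,\sqrt2s)ds .
\]
As a functional of $\varphi$ this has norm $\norm k_{L^1(0,t)}$, so tracking would imply $k\in L^1$ by uniform boundedness. Then $\hat k=f(\gl)(1-e^{-\gl})/\gl$ would be continuous on $\overline{\C_+}$ and vanish on the dense subset $i(\Z+\sqrt2\Z)$ of $i\R$. This contradicts $f\not\equiv0$.
\end{remark}

\subsection{A Robust Controller with an Internal Model}

The generator in Definition~\ref{def:contr} has no imaginary eigenvalues. In the setting of Lemma~\ref{lem:IMP}, the controller state therefore cannot stay bounded for all harmonic signals. We now determine when another controller can avoid this.

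\begin{theorem}\label{thm:IM}
Let the plant be of class \textup{(S)} and let Assumption~\textup{\ref{ass}} hold. The following are equivalent.
\begin{itemize}
\item[(a)] Some controller solves the robust output regulation problem with bounded closed-loop trajectories for all signals~\eqref{eq:sig}.
\item[(b)] Some strongly stabilizing controller contains an internal model of $E$.
\item[(c)] Some controller solves the problem with $e\in L^2(0,\infty;Y)$ for all signals~\eqref{eq:sig} and all initial states.
\item[(d)] Some controller solves the problem so that, for each signal~\eqref{eq:sig} and zero initial state, $\int_0^T\norm e^2dt=O(T^\theta)$ for some $\theta<1$.
\item[(e)] $E$ is $\gs$-Carleson.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:IMP} shows that (a) and (b) are equivalent, and (c) clearly implies (d). By Theorem~\ref{thm:neccar}, both (b) and (d) imply (e). We assume (e) and construct a controller satisfying (b) and (c).

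\emph{Step 1: an approximate inverse of the plant.} The set of $\xi$ for which $P(i\xi)$ is invertible is open. Exhausting it by compact sets, we can cover $E$ by Beurling--Carleson sets $E_j$, $j\ge1$, contained in it. Choose $d_j>0$ so that $P(\gl)^{-1}$ exists and is bounded for $\gl\in\overline{\C_+}$ with $\dist(\gl,iE_j)\le2d_j$. For $0<\eps_j\le d_j$ define $\mu_j=\log^+(\eps_j/\dist(\cdot,E_j))$ and
\[
h_j(\gl)=\frac1\pi\int_\R\frac{\mu_j(\xi)}{\gl-i\xi}d\xi,\qquad G_j(\gl)=\frac1\pi\int_\R\frac{P(i\xi)^{-1}\mu_j(\xi)}{\gl-i\xi}d\xi .
\]
The Carleson condition gives $\norm{\mu_j}_{L^1}\to0$ as $\eps_j\to0$. The outer function $\theta_j=e^{-h_j}$ satisfies
\begin{equation}\label{eq:theta}
\abs{\theta_j(\gl)}\le\min\{1,\abs{\gl-i\gw}/\eps_j\},\qquad\gl\in\C_+,\ \gw\in E_j .
\end{equation}
This holds because $-\mu_j(\xi)\le\log(\abs{\xi-\gw}/\eps_j)$ and the Poisson integral of $\log\abs{\xi-\gw}$ is $\log\abs{\gl-i\gw}$.

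Since $P'$ is bounded, $PG_j=h_jI+N_j$ with $\norm{N_j}_\infty\lesssim\norm{\mu_j}_{L^1}$. Here and below the constants may depend on $j$, but not on $\eps_j$. Put
\[
S_j=e^{-PG_j}=\theta_je^{-N_j},\qquad Q_j=G_j\int_0^1e^{-\tau PG_j}d\tau,
\]
so that $PQ_j=I-S_j$. We estimate $Q_j=P^{-1}(I-S_j)$ where $\dist(\gl,iE_j)\le2d_j$, and use the definition of $Q_j$ elsewhere. This gives
\[
\norm{Q_j(\gl)}\lesssim\frac{\abs{1-\theta_j(\gl)}+\norm{\mu_j}_{L^1}}{\abs{1+\gl}},\qquad\gl\in\C_+ .
\]
As $\eps_j\to0$ we have $\theta_j(i\xi)\to1$ off $E_j$, so $(1-\theta_j)/(1+\gl)\to0$ in $H^2(\C_+)$. We can thus fix $\eps_j$ so that
\[
\norm{N_j}_\infty\le2^{-j},\qquad\sup_{\gs>0}\int_\R\norm{Q_j(\gs+i\xi)}^2d\xi\le4^{-j}.
\]
The series $Q=\sum_jQ_jS_{j-1}\cdots S_1$ then converges in $H^2$, and $I-PQ=\lim_nS_n\cdots S_1$. Hence $\norm{I-PQ}\le3\abs{\theta_j}$ for every $j$. By~\eqref{eq:theta}, for each $\gw\in E$,
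\begin{equation}\label{eq:Q}
\norm{Q(\gl)-P(i\gw)^{-1}}=O(\abs{\gl-i\gw})\qquad\text{as }\gl\to i\gw\text{ in }\C_+ .
\end{equation}

\emph{Step 2: the controller.} We use the structure of internal model control~\cite{GarMor82}. Define $q\in\Lin(Y,L^2(0,\infty;U))$ by $\widehat{qy}=Q(\cdot)y$. On $Z=X\times L^2(0,\infty;U)$ consider
\begin{align*}
\dot z_1&=Az_1+Bu,&v&=e+C_\Lambda z_1+Du,\\
\partial_tz_2&=\partial_\eta z_2+qv,&u(t)&=z_2(0,t).
\end{align*}
The second line is a regular system with transfer function $Q$, and $\norm{Q(\gl)}\lesssim(\re\gl)^{-1/2}$. Therefore the controller and its interconnection with any regular plant are regular.

Let $\yref=0$ and $w=0$. Then $v=C_\Lambda T(\cdot)(z_1(0)-x(0))$ belongs to $L^1\cap L^2$. Since the left shift is strongly stable, $z_2(t)\to0$. By Minkowski's inequality
\[
u=z_2(\cdot,0)+\int_0^\infty(qv(s))(\cdot-s)\,ds\in L^2(0,\infty;U),
\]
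where $qv(s)$ is extended by zero to the negative axis. Exponential stability now gives $x(t)\to0$, $z_1(t)\to0$ and $e\in L^2$. So $T_e(t)$ is strongly stable and all free errors are square integrable.

Finally let $\gw\in E$, $u_0\in U$ and $v_0=P(i\gw)u_0$. By~\eqref{eq:Q} the function $(u_0-Q(\gl)v_0)/(\gl-i\gw)$ is in $H^2$. Its inverse Laplace transform $z_2$ satisfies $i\gw z_2=z_2'+qv_0$ and $z_2(0)=u_0$. With $z_1=R(i\gw,A)Bu_0$, the function $e^{i\gw t}(z_1,z_2)$ is a trajectory of the controller with $e=0$ and output $e^{i\gw t}u_0$. This proves~\eqref{eq:IM}, and hence (b). By the proof of Lemma~\ref{lem:IMP}, the error for any signals~\eqref{eq:sig} is a free error, and (c) follows.
\end{proof}

\begin{remark}
A passive controller can have the properties (a) and (b) only if $E$ is countable. Its semigroup is contractive, so eigenvectors of $A_c$ belonging to distinct imaginary eigenvalues are orthogonal.
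\end{remark}

\subsection{Convergence Rates of the Regulation Error}

By Theorem~\ref{thm:IM}, in class (S) a power rate for the mean square error can always be improved to finite error energy. This is no longer so if the controller has to be passive.

\begin{theorem}\label{thm:rates}
Let the plant be of class \textup{(P)} and let Assumption~\textup{\ref{ass}} hold.
\begin{itemize}
\item[(a)] Let $0<\beta<1-\dim_PE$. The profile $b$ in Definition~\textup{\ref{def:contr}} can be chosen, independently of the plant, so that for all signals~\eqref{eq:sig} and all initial states
\begin{equation}\label{eq:rate}
\Bigl(\frac1T\int_0^T\norm{e(t)}^2dt\Bigr)^{1/2}=O(T^{-\beta})
\end{equation}
if $\beta<1/2$, and $e\in L^2(0,\infty;Y)$ if $\beta>1/2$.
\item[(b)] Let $\dim Y<\infty$ and $0<\beta\le1/2$. If for some passive controller $e_\gw$ satisfies~\eqref{eq:rate} for every $\gw\in E$, then $\beta\le1-\dim_PE$.
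\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose $d>\dim_PE$ and $1<p\le2$ with $p\beta<1-d$. Cover $E$ by symmetric bounded sets $F_j$ whose $r$-neighbourhoods have measure $O(r^{1-d})$. For sufficiently small $c_j>0$,
\[
\mu_0(\xi)=(1+\xi^2)^{-1}+\sum_jc_j\bigl(\dist(\xi,F_j)^{-\beta}-1\bigr)_+
\]
belongs to $L^1\cap L^p$ and satisfies~\eqref{eq:mu0}. The Poisson kernel at $\gs+i\xi$ gives mass $1/2$ to $(\xi-\gs,\xi+\gs)$. Hence $\re g(\gl)\gtrsim\abs{\gl-i\gw}^{-\beta}$ near each $i\gw\in iE$, and~\eqref{eq:Pbounds} gives $\norm{W(\gl)}\lesssim\min\{1,\abs{\gl-i\gw}^\beta\}$. For $u^*=e^{i\gw t}v$ and zero initial state in Step 3 of the proof of Theorem~\ref{thm:main}, Plancherel's theorem on $\re\gl=1/T$ yields
\[
\int_0^T\norm e^2dt\lesssim\int_\R\frac{\min\{1,(T^{-2}+\xi^2)^\beta\}}{T^{-2}+\xi^2}d\xi .
\]
This is $O(T^{1-2\beta})$ for $\beta<1/2$ and $O(1)$ for $\beta>1/2$. The contribution of the initial state is square integrable by~\eqref{eq:diss}.

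(b) The function $(I+P)^{-1}=I-P_S$ is analytic across $i\R$, so $P$ is meromorphic there. We discard its countably many poles from $E$, which does not affect the claim. As in~\eqref{eq:CS}, the assumption gives $\norm{S(\gs+i\gw)y_0}=O(\gs^\beta)$ as $\gs\to0$. Since $y_0=(I+PG)Sy_0$, the set $E$ is the union of the sets
\[
E_n=\{\gw\in E\cap[-n,n]:\norm{G(\gs+i\gw)}\ge\gs^{-\beta}/n\ \text{ for all }0<\gs\le1/n\}.
\]
By polarization there are finitely many $v_l\in Y$ with $\norm G\lesssim\sum_l\abs{\iprod{Gv_l}{v_l}}$. Let $0<r<1$. Because $\re G\ge0$, the function $h=\sum_l\re\,(1+\iprod{Gv_l}{v_l})^r$ is positive and harmonic, and $h\gtrsim\norm G^r$. Harnack's inequality gives $h(\gs+i\xi)\gtrsim\gs^{-r\beta}$ whenever $\dist(\xi,E_n)<\gs/2$ and $\gs\le1/n$. On the other hand,
\[
\int_\R h(\gs+i\xi)\frac{d\xi}{1+\xi^2}\le\pi h(1+\gs).
\]
So the $\gs/2$-neighbourhood of $E_n$ has measure $O(\gs^{r\beta})$, and $\dim_PE\le1-r\beta$. It remains to let $r\to1$.
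\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A Heat Equation with a Residual Set of Frequencies}

On $0<\eta<1$ consider
\[
x_t=x_{\eta\eta},\qquad x(0,t)-x_\eta(0,t)=u(t),\qquad x_\eta(1,t)=0,\qquad y(t)=x(0,t).
\]
This regular system belongs to both classes, and
\[
P(\gl)^{-1}=1+\sqrt\gl\tanh\sqrt\gl .
\]
Assumption~\ref{ass} therefore holds for every $E$, and $\abs{P(i\gw)^{-1}}\lesssim(1+\abs\gw)^{1/2}$.

Let $E$ be the union of $\Z+\sqrt2\Z$ and the Liouville numbers, which is a null set. By Theorem~\ref{thm:main}, one passive controller tracks every signal
\[
\yref(t)=\sum_ky_ke^{i\gw_kt},\qquad\gw_k\in E,\quad\sum_k(1+\abs{\gw_k})^{1/2}\abs{y_k}<\infty .
\]
These include all smooth quasi-periodic signals with basic frequencies $1$ and $\sqrt2$. They also include all smooth periodic signals whose basic frequency is a Liouville number, and these numbers form a residual subset of $\R$. Since $\gs$-Carleson sets are meagre, Theorem~\ref{thm:IM} shows that no strongly stabilizing controller contains an internal model of $E$. The countable set $\Z+\sqrt2\Z$ alone does admit one.

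\subsection{Two Cantor Sets}

Keep the same plant. The ternary Cantor set is a Beurling--Carleson set of packing dimension $\log2/\log3$. Theorem~\ref{thm:IM} gives a controller with bounded states and finite error energy. For passive controllers, the supremum of the exponents in~\eqref{eq:rate} is $1-\log2/\log3\approx0.37$.

Next let $E\subset[0,1]$ be the symmetric Cantor set whose $n$th generation consists of $2^n$ intervals of length $2^{-n}/(n+1)$. It is compact and null. If $I$ is an interval of generation $m$ and $n\ge m$, then the points within distance $2^{-n}$ of $E\cap I$ have measure at least $2^{-m}/(n+1)$. The sum over $n$ diverges, so $E\cap I$ is not a Beurling--Carleson set. By Baire's theorem $E$ is not $\gs$-Carleson. For this set the robust output regulation problem is solvable, but no solution has bounded states or a power rate of mean square convergence at all frequencies.

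\appendix
\section{}\label{sec:app}

The first lemma is the usual maximum principle for truncated singular integrals.

\begin{lemma}\label{lem:max}
Let $f\in L^\infty(\R)$ and $c\ge0$. If $\Cop f\le c$ almost everywhere on $\{f\ne0\}$, then $\Cop f\le c+4\norm f_\infty$ everywhere.
\end{lemma}

\begin{proof}
As a supremum of continuous functions, $\Cop f$ is lower semicontinuous. So $N=\{\Cop f\le c\}$ is closed, and $f=0$ almost everywhere outside $N$. In particular $N\ne\emptyset$. Let $\gw\notin N$, let $\gw'$ be a nearest point of $N$, and put $d=\abs{\gw-\gw'}$. In an integral defining $\Cop f(\gw)$, the region $\abs{\xi-\gw}<2d$ contributes at most $2\log2\,\norm f_\infty$. What remains, if anything, has a kernel $1_{r<\abs{\xi-\gw}<R}/(\xi-\gw)$ with $r\ge2d$ and total variation $4/r$. Moving its centre to $\gw'$ changes this kernel by at most $4d/r\le2$ in $L^1$.
\end{proof}

The second lemma is a special case of known resolvent criteria for stability~\cite{Tom01,BatChi02}.

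\begin{lemma}\label{lem:stab}
Let $A$ generate a bounded semigroup $T(t)$ on a Hilbert space. Assume that for all $x$ in a dense set and all $n\geq 1$,
\[
\gs\int_{-n}^n\norm{R(\gs+i\xi,A)x}^2d\xi\to0\qquad\text{as }\gs\to0+ .
\]
Then $T(t)$ is strongly stable.
\end{lemma}

\begin{proof}
The vectors $x'=R(1,A)x$ are dense and satisfy the same condition. From $R(\gl,A)x'=\gl^{-1}(x'+R(\gl,A)Ax')$ and Plancherel's theorem we get $\gs\int_{\abs\xi>n}\norm{R(\gs+i\xi,A)x'}^2d\xi\lesssim1/n$ for $\gs\le1$. Hence $\gs\int_0^\infty e^{-2\gs t}\norm{T(t)x'}^2dt\to0$, and $\liminf_{t\to\infty}\norm{T(t)x'}=0$. The boundedness of $T(t)$ gives the claim.
\end{proof}

The last lemma adapts Carleson's argument~\cite{Car52} to functions which may be unbounded and are small near $F$ only on average.

\begin{lemma}\label{lem:car}
Let $F\subset\R$ be compact and nonempty. Let $f\not\equiv0$ be analytic on $\C_+$ and bounded on each half-plane $\re\gl\ge\gs>0$. Put
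\[
k_j(\xi)=\sup_{\gs\ge2^{-j}}\frac{\abs{f(\gs+i\xi)}}{\dist(\gs+i\xi,iF)} .
\]
If $\int_\R k_j(\xi)^2(1+\xi^2)^{-1}d\xi\lesssim2^{\vartheta j}$ for all $j\ge0$ and some $1\le\vartheta<2$, then $F$ is a Beurling--Carleson set.
\end{lemma}

\begin{proof}
Let $d(\xi)=\dist(\xi,F)$, $1<a<2/\vartheta$ and $\gamma=1/a-\vartheta/2>0$. There is $\psi\in C^1(\R)$ with $\psi\asymp\min\{1,d\}^a$ whose derivative is H\"older continuous and compactly supported. On a bounded complementary interval $(\xi_1,\xi_2)$ of $F$ one can take $\psi=[(\xi-\xi_1)(\xi_2-\xi)/(\xi_2-\xi_1)]^a$. Let $h$ be analytic on $\C_+$, with $\re h$ equal to the Poisson integral of $\psi$. Then $h'$ is a Cauchy integral of $\psi'$, and so it is bounded. After scaling $\psi$ we may assume that $\abs{h'}\le1/4$ and $\psi\le1/4$.

By the contraction principle, the equation $\varphi=\gl+h(\varphi)$ defines an analytic function $\varphi$ on $\C_+$ with $\re\varphi(\gl)\ge\re\gl$ and $\abs{\varphi'-1}\le1/3$. For $0<\eps\le1/4$ write $\varphi(\eps+i\tau)=\gs+i\xi$. Then $2/3\le d\xi/d\tau\le4/3$, and $\abs{\gs-\eps-\psi(\xi)}\le\gs/4$. Hence, uniformly in $\eps$,
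\[
\frac{d\tau}{1+\tau^2}\asymp\frac{d\xi}{1+\xi^2},\qquad\gs\asymp\eps+\psi(\xi),\qquad\gs<1 .
\]
Where $d(\xi)>1$ we have $\gs\gtrsim1$, and $f(\gs+i\xi)$ is bounded. Where $d(\xi)\le1$ we have $\dist(\gs+i\xi,iF)\lesssim\gs^{1/a}$. If in addition $2^{-j}\le\gs<2^{1-j}$, then
\[
\gs^{-\gamma}\abs{f(\gs+i\xi)}^2\lesssim2^{-(\vartheta+\gamma)j}k_j(\xi)^2 .
\]
Summing over $j$ shows that
\begin{equation}\label{eq:curve}
\int_\R\gs^{-\gamma}\abs{f(\varphi(\eps+i\tau))}^2\frac{d\tau}{1+\tau^2}\lesssim1 .
\end{equation}

Fix $\gl_1\in[1,2]$ with $f(\varphi(\gl_1))\ne0$. The function $f\circ\varphi$ is bounded on $\re\gl\ge\eps$. So $\log\abs{f(\varphi(\gl_1))}$ is at most the Poisson integral of $\log\abs{f\circ\varphi}$ over the line $\re\gl=\eps$, and the Poisson kernel is comparable to $(1+\tau^2)^{-1}$. Combining this with~\eqref{eq:curve} and the inequality
\[
2\log\abs f\le\gs^{-\gamma}\abs f^2-\gamma\log(1/\gs),
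\]
we obtain $\int_\R\log(1/(\eps+\psi(\xi)))(1+\xi^2)^{-1}d\xi\lesssim1$. Monotone convergence as $\eps\to0$ gives the Carleson condition.
\end{proof}

\end{document}
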